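# How Short Can the Inner Loop of Adaptive Bilevel Optimization Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

The method of *Adaptive Bilevel Optimization* sets its outer step-size by accumulating past residuals, and it runs $t_k=\lceil k^{1/4}\rceil$ inner iterations at outer step $k$. We determine how far this loop can be shortened when it is warm-started, the outer objective is convex and the domain is bounded. A nondecreasing schedule $t_k\ge2$ keeps the $\mathcal O(1/T)$ rate on every instance if and only if $t_k/\log k\to\infty$. For $t_k\sim c\log k$ and inner condition number $\kappa$, the error after $T$ outer steps is at most $T^{-r+o(1)}$, where
$$r=\min\Big\{1,\ \tfrac12+c\log\tfrac{\kappa}{\kappa-1}\Big\}.$$
This exponent is exact for an unbounded set of $\kappa$. With a loop of constant length, the error can stay above $T^{-1/2-\varepsilon}$, and the iterates can fail to converge.

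The cause is the step-size rule. On an explicit two-dimensional instance, and from an open set of initial points, the step-size converges exactly to the stability limit and the iterates oscillate forever. A Euclidean variant with a secant test, which also uses no Lipschitz constant, attains $\mathcal O(1/T)$ with any schedule $t_k\to\infty$.

## 1 Introduction

We consider problems of the form
$$\min_{x\in\mathcal X}\ \Phi(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_y g(x,y),\tag{BiOpt}$$
where $\mathcal X\subseteq\mathbb R^d$ is closed and convex, $g$ is strongly convex in $y$, and $\Phi$ attains its minimum.

The paper *Adaptive Bilevel Optimization* (Anonymous), cited below as [ABO], obtains $\mathcal O(1/T)$ rates for (BiOpt) without knowing any Lipschitz constant. Its $T$ outer steps use of order $T^{5/4}$ inner gradients. Methods with tuned step-sizes need only an inner loop of constant length, provided each loop starts from the previous output. This raises the question:

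*Does warm starting also let the adaptive method use inner loops of constant length?*

For the stationarity guarantee it does. For the convex guarantee it does not, and we locate the threshold.

**Related work.** Ghadimi & Wang (2018) use inner loops of growing length. Ji et al. (2021; 2022) show that warm starts allow constant length under tuned step-sizes. Yang et al. (2025) use accumulated step-sizes to find stationary points without tuning. The lower bounds of Ji (2025) and Chen et al. (2025) concern the dependence on $\kappa$ for broad classes of first-order methods. We know of no earlier lower bound on the inner work that an adaptive outer step-size requires.

In single-level convex optimization, AdaGrad iterates converge when gradients are exact (Traoré & Pauwels, 2021). Gradient descent with a small step has finite length (Böhm & Daniilidis, 2020) and tolerates relative gradient errors (Vernimmen & Glineur, 2025). Xie et al. (2020) prove linear convergence of AdaGrad-Norm under strong convexity once the step has fallen below a stability threshold. In our examples the step never gets there.

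We borrow the idea of a self-stabilizing period-two oscillation from work on the *edge of stability* (Cohen et al., 2021; 2022; Chen & Bruna, 2023; Damian et al., 2023).

**Contributions.**

- We prove upper and lower bounds with matching exponents for the warm-started method on convex problems with bounded domain. The lower bound covers any inner solver that multiplies the error on a scalar quadratic by nonzero factors of modulus eventually at most $1/4$.
- We show that the inner solver of [ABO], due to Levy (2017), contracts distances at the asymptotic rate $1-1/\kappa$. This doubles the exponent in the earlier bounds and is exact for an unbounded set of $\kappa$.
- We show that, for those $\kappa$, the same threshold governs convergence of the iterates in the unconstrained Euclidean case.
- We give a Euclidean step-size rule that needs no Lipschitz constant and avoids the logarithm.

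## 2 Problem setup and preliminaries

All norms are Euclidean. An *instance* is a problem (BiOpt) with the following regularity, which is that of [ABO] with $\nabla f$ jointly Lipschitz.

**Assumption 1.** The gradient $\nabla f$ is Lipschitz and $\nabla_yf$ is bounded. The function $g$ is $C^2$, with $\nabla^2_{xy}g$ bounded, $\nabla^2_{xy}g$ and $\nabla^2_{yy}g$ Lipschitz, and $\mu I\preceq\nabla^2_{yy}g\preceq L_gI$.

The algorithm knows $\mu$. We write $\kappa=L_g/\mu>1$ and $\rho=1-1/\kappa$. An instance is *convex* if $\Phi$ is convex.

**The oracle model.** We may query $\nabla_yg$ and the surrogate hypergradient
$$\tilde\nabla f=\nabla_xf-\nabla^2_{xy}g\,[\nabla^2_{yy}g]^{-1}\nabla_yf .$$
By Ghadimi & Wang (2018, Lemma 2.2), there are $L,S,C>0$ such that $\nabla\Phi$ is $L$-Lipschitz, $y^*$ is $S$-Lipschitz, and
$$\|\tilde\nabla f(x,y)-\nabla\Phi(x)\|\le C\|y-y^*(x)\|.\tag{1}$$

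**Mirror maps.** Let $h$ be lower semicontinuous, finite and $K_h$-strongly convex on $\mathcal X$, and infinite elsewhere. Put
$$Q(U)=\arg\max_x\{\langle U,x\rangle-h(x)\},\qquad F(x,U)=h(x)+h^*(U)-\langle U,x\rangle\ge0 .$$
The *Euclidean* case is $h=\frac12\|\cdot\|^2$ on $\mathcal X$, with initial dual point $U_1=x_1$.

## 3 The adaptive bilevel method

**Algorithm 1.** Start from $\bar y_0$ and $x_1=Q(U_1)$. For $k=1,2,\dots$:

1. Set $y_1=\bar y_{k-1}$. For $i=1,\dots,t_k$, compute
$$g_i=\nabla_yg(x_k,y_i),\quad w_i=\|g_i\|^{-2},\quad W_i=\sum_{j\le i}w_j,\quad y_{i+1}=y_i-\frac{w_i}{\mu W_i}g_i .$$
Return $\bar y_k=\sum_iw_iy_i/W_{t_k}$. If some $g_i=0$, return $y_i$ instead.
2. Set $H_k=\tilde\nabla f(x_k,\bar y_k)$ and $\gamma_k=(1+\sum_{j<k}\delta_j^2)^{-1/2}$.
3. Set $U_{k+1}=U_k-\gamma_kH_k$, $x_{k+1}=Q(U_{k+1})$, and
$$\delta_k^2=\big(F(x_k,U_{k+1})+F(x_{k+1},U_k)\big)/\gamma_k^2 .$$

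The pseudocode of [ABO] accumulates $\|g_i\|^2$ in step 1. We use $\|g_i\|^{-2}$, as its proofs and Levy (2017) do. The pseudocode also leaves the start of each inner loop unspecified, and we use the warm start.

We write $\theta_k=\Phi(x_k)-\min\Phi$ and $\bar x_T=\frac1T\sum_{k\le T}x_k$. We also write $e_k=\bar y_k-y^*(x_k)$ and $d_k=\|x_{k+1}-x_k\|$.

**Convergence guarantees.** With $t_k=\lceil k^{1/4}\rceil$, [ABO] states an $\mathcal O(1/T)$ bound on $\Phi(\bar x_T)-\min\Phi$ for convex instances with bounded domain. It states the same bound on $\min_{k\le T}\|\nabla\Phi(x_k)\|^2$ for unconstrained instances.

**Limitation of the method.** The key property of the step-size is $\gamma_k\to\gamma_\infty>0$. This makes the steps $d_k$ square-summable, but it does not make them descent steps. We will construct a strictly convex scalar function $\varphi$ on which
$$\gamma_k\downarrow 2/\varphi''(0),$$
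while the iterates alternate in sign with amplitude almost $k^{-1/2}$. If $y^*$ follows this coordinate, each warm start misses its target by about that amplitude. The resulting hypergradient error can hold a second coordinate away from its optimum.

## 4 A safeguarded step-size

An oscillation at the stability limit is visible in the differences $H_k-H_{k-1}$. The following variant reacts to them, in the spirit of the secant rule of Malitsky & Mishchenko (2020). The quantity $r_k$ remembers recent steps, because these determine the current inner error.

**Algorithm 2.** Set $\gamma_1=r_0=1$. At step $k$:

1. Compute $\bar y_k$ and $H_k$ as in Algorithm 1.
2. For $k\ge2$, set $\gamma_k=\gamma_{k-1}/2$ if $\gamma_{k-1}\|H_k-H_{k-1}\|>r_{k-1}/8$, and $\gamma_k=\gamma_{k-1}$ otherwise.
3. Set $x_{k+1}=\Pi_{\mathcal X}(x_k-\gamma_kH_k)$ and $r_k=d_k+r_{k-1}/2$, where $\Pi_{\mathcal X}$ is the Euclidean projection.

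## 5 Results

The theorems allow step 1 to be replaced by another inner solver. We say that the solver *contracts with factors* $\bar q_k$ if
$$\|e_k\|\le\bar q_k\|\bar y_{k-1}-y^*(x_k)\|.$$
For lower bounds we take $\mu=1$, write $x=(z,u)$ with $z\in\mathbb R$, and use the inner objective
$$g_\kappa(x,y)=\tfrac\kappa2(y-z)^2 .$$
The solver *has multipliers* $q_k$ if, on $g_\kappa$, it always returns $\bar y_k-z_k=q_k(\bar y_{k-1}-z_k)$. To make $\mu=1$ the exact modulus, one may add a term $\frac12(y')^2$ and start at $y'=0$. The runs below are unchanged.

**Proposition 1.** *Consider step 1 of Algorithm 1 with $t$ iterations.*

1. *It contracts with factor $\kappa\sqrt{et}\,\rho^{t-1}$.*
2. *It has a multiplier $q(t)$ that depends only on $t$ and $\kappa$. For $\kappa=3/2$ and $t\ge2$, we have $0<|q(t)|\le1/4$.*
3. *There are a set $\mathcal K\subset(1,\infty)$ and a constant $A$ such that $\mathcal K$ meets $[\kappa-A\sqrt\kappa,\kappa]$ for all large $\kappa$. For $\kappa\in\mathcal K$, the ratio $|q(t)|/\rho^t$ has a finite positive limit.*

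For comparison, the distance bound in [ABO] decays like $\sqrt t\,e^{-t/(2\kappa)}$. Our next result shows that square-summable contraction factors suffice for the $\mathcal O(1/T)$ rate.

**Theorem 1.** *Suppose the inner solver contracts with factors satisfying $\bar q_k\le1/2$ for all large $k$. Then Algorithm 1 has the following guarantees.*

1. *If the instance is convex and $\mathcal X$ is bounded, then*
$$\Phi(\bar x_T)-\min\Phi=\mathcal O\Big(\frac{1+(\sum_{k\le T}\bar q_k^2)^{1/2}}T\Big).$$
2. *In the Euclidean case with $\mathcal X=\mathbb R^d$, we have $\min_{k\le T}\|\nabla\Phi(x_k)\|^2=\mathcal O(1/T)$.*
3. *In the setting of part 2, if the instance is convex and $\sum_k\bar q_k^2<\infty$, then $\sum_k\theta_k<\infty$ and $x_k$ converges to a minimizer.*

Our main result is the corresponding lower bound.

**Theorem 2.** *Let $\varepsilon>0$. Suppose the inner solver has multipliers with $0<|q_k|\le1/4$ for $k\ge k_0$, and put $\underline q_T=\min_{k_0\le k\le T}|q_k|$.*

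*There are a convex instance on $[-1,1]^2$ with inner objective $g_\kappa$, and a nonempty open set of initial pairs $(x_1,\bar y_0)$, with the following property. From each such pair, Euclidean Algorithm 1 satisfies, for some $c_0>0$,*
$$\Phi(x)-\min\Phi\ \ge\ c_0\max\Big\{\frac1T,\ \frac{\underline q_T}{\sqrt T}\Big\}^{1+\varepsilon}$$
*for all $T\ge k_0$ and all $x\in\operatorname{conv}\{x_1,\dots,x_T\}$. The function $f$ is $C^2$, with a Hölder continuous Hessian.*

No averaging or selection of iterates escapes this bound. The constraint is never active in the example, so ordinary projected steps do not escape it either.

**Corollary 1.** *Consider Algorithm 1 with its own inner solver, on convex instances with bounded domain.*

1. *For every constant schedule $t_k=t\ge2$ and every $\varepsilon>0$, some instance with $\kappa=3/2$ has $\Phi(\bar x_T)-\min\Phi=\Omega(T^{-1/2-\varepsilon})$.*
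2. *Suppose $t_k\to\infty$ and $t_k/\log k\to c\in[0,\infty)$. Every instance with condition number $\kappa$ has*
$$\Phi(\bar x_T)-\min\Phi\le T^{-r+o(1)},\qquad r=\min\{1,\tfrac12+c\log(1/\rho)\}.$$
*For $\kappa\in\mathcal K$, no larger exponent holds on all such instances.*
3. *A nondecreasing schedule $t_k\ge2$ gives $\Phi(\bar x_T)-\min\Phi=\mathcal O(1/T)$ on every instance if and only if $t_k/\log k\to\infty$.*

*Proof.* Part 1 follows from Proposition 1(2) and Theorem 2.

For part 2, put $\nu=c\log(1/\rho)$. Proposition 1 gives $\bar q_k\le k^{-\nu+o(1)}$, and for $\kappa\in\mathcal K$ it gives $\underline q_T\ge T^{-\nu-o(1)}$. Apply Theorems 1 and 2.

For part 3, the condition $t_k/\log k\to\infty$ makes $\sum\bar q_k^2$ finite for every $\kappa$, so it is sufficient. Conversely, a bounded schedule is eventually constant and fails as in part 1. If $t_k\to\infty$ but $\liminf t_k/\log k=c<\infty$, choose $\kappa\in\mathcal K$ with $c\log(1/\rho)<1/4$. Then $\underline q_T\ge T^{-1/4}$ for infinitely many $T$, and Theorem 2 with $\varepsilon<1/3$ rules out $\mathcal O(1/T)$. ∎

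For $\kappa\in\mathcal K$, the critical schedule is therefore
$$t_k\sim c^*\log k,\qquad c^*=\frac1{2\log(1/\rho)} .$$
By Proposition 1(3), the critical constant over all instances with condition number at most $\kappa$ is $\kappa/2+\mathcal O(\sqrt\kappa)$.

The iterates themselves can also fail below this threshold.

**Theorem 3.** *Suppose the inner solver has multipliers with $k^{-\nu}\le|q_k|\le1/4$ for all large $k$, where $\nu<1/2$. There is a convex instance with inner objective $g_\kappa$, on either $[-1,1]^3$ or $\mathbb R^3$, for which a run of Euclidean Algorithm 1 accumulates at every point of a circle.*

Thus, for $\kappa\in\mathcal K$ and $t_k\sim c\log k$, the unconstrained Euclidean iterates converge on all convex instances if $c>c^*$, and need not converge if $c<c^*$.

Finally, the logarithm can be removed by changing the step-size.

**Theorem 4.** *Consider a convex instance with bounded domain. Suppose the inner solver contracts with factors $\bar q_k\le\min\{1/4,1/(8CS)\}$ for all large $k$. Then Algorithm 2 satisfies $\theta_T=\mathcal O(1/T)$.*

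By Proposition 1, this hypothesis holds for every schedule $t_k\to\infty$. It also holds for every sufficiently large constant length, depending on the instance.

## 6 Conclusion

For convex problems on bounded domains, the $T^{5/4}$ inner gradients of [ABO] can be reduced to $T\log T$ times an arbitrarily slowly growing factor. Among nondecreasing schedules that work for all condition numbers, this is optimal for that method. The obstruction lies in the accumulated step-size, and a secant test removes it.

Two questions remain. We have matching exponents for Levy's solver only when $\kappa\in\mathcal K$. Also, the Hölder exponent of the Hessian in Theorem 2 tends to zero with $\varepsilon$, and we do not know whether a Lipschitz Hessian for $f$ permits shorter loops.

## A Analysis of the inner loop

We prove Proposition 1. After rescaling $g$ and translating $y$, assume $\mu=1$ and $y^*=0$. Put $\lambda_i=w_i/W_i$ and $W_0=0$.

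**Part 1.** We may assume that no $g_i$ vanishes. Averaging the Hessian along $[0,y_i]$ gives $g_i=B_iy_i$ with $I\preceq B_i\preceq\kappa I$. Hence
$$\|y_i\|\le\|g_i\|,\qquad\|y_i-g_i\|\le\rho\|g_i\|.$$
Expanding $y_{i+1}=y_i-\lambda_ig_i$ gives
$$W_i\|y_{i+1}\|^2-W_{i-1}\|y_i\|^2=w_i\|y_i-g_i\|^2-(1-\lambda_i)\le\rho^2-(1-\lambda_i).$$
Summing, we obtain $\sum_{i\le t}(1-\lambda_i)\le t\rho^2$. Since $1-\lambda_i=W_{i-1}/W_i$, the arithmetic–geometric mean inequality yields, for $t\ge2$,
$$\frac{W_1}{W_t}\le\Big(\frac{t\rho^2}{t-1}\Big)^{t-1}\le e\rho^{2(t-1)}.$$
The final bound also holds for $t=1$. Therefore
$$\|\bar y\|\le\frac{\sum_i\sqrt{w_i}}{W_t}\le\sqrt{\frac t{W_t}}\le\sqrt{et}\,\rho^{t-1}\|g_1\|\le\kappa\sqrt{et}\,\rho^{t-1}\|y_1\| .$$

**Part 2.** On $\frac\kappa2y^2$, the numbers $\beta_i=1/\lambda_i$ satisfy
$$\beta_1=1,\qquad\beta_{i+1}=1+\frac{(\beta_i-\kappa)^2}{\beta_i},\qquad y_{i+1}=\Big(1-\frac\kappa{\beta_i}\Big)y_i .\tag{2}$$
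The $\beta_i$ do not depend on $y_1$, so the output is a fixed multiple of $y_1$. Taking $y_1=1$, and provided no $y_i$ vanishes,
$$q(t)=\sum_{i\le t}y_i^{-1}\Big/\sum_{i\le t}y_i^{-2}.\tag{3}$$
For $\kappa=3/2$, recursion (2) preserves the interval $[1,5/4]$, so $y_{i+1}/y_i\in[-1/2,-1/5]$. The numerator of (3) is then an alternating sum whose terms at least double in modulus. Thus $0<|q(t)|\le|y_t|\le2^{1-t}$. Together with $q(2)=-1/5$, this proves part 2.

**Part 3.** Recursion (2) has the fixed point $\beta^*=\kappa^2/(2\kappa-1)\in(1,\kappa)$. Define
$$\mathcal K=\{\kappa>1:\ \beta_i=\beta^*\text{ for some }i\}.$$
Let $\kappa\in\mathcal K$. No $\beta_i$ equals $\kappa$, since otherwise $\beta_{i+1}=1$ and the orbit would be periodic and nonconstant. So no $y_i$ vanishes. As $1-\kappa/\beta^*=-\rho$, we have $y_i=B(-\rho)^i$ for all large $i$, with $B\ne0$. Summing the geometric series in (3) gives
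$$q(t)=(1+o(1))\,B(1-\rho)(-\rho)^t .$$

It remains to locate points of $\mathcal K$. For large $\kappa$, let $J(\kappa)$ be the first $i\ge2$ with $\beta_i\le\kappa$. We have $\beta_2=1+(\kappa-1)^2$. While $\beta_i>\kappa$, the decrement is
$$\beta_i-\beta_{i+1}=2\kappa-1-\kappa^2/\beta_i\in(\kappa-1,\,2\kappa-1).$$
It is at least $2\kappa-1-\sqrt\kappa$ while $\beta_i\ge\kappa^{3/2}$. Hence $J(\kappa)=\kappa/2+\mathcal O(\sqrt\kappa)$.

For a suitable constant $A$ and $\kappa'=\kappa-A\sqrt\kappa$, it follows that $j:=J(\kappa')\le J(\kappa)-2$. Each $\beta_i$ is continuous in the parameter. Since $\beta_j(\kappa')\le\kappa'$ and $\beta_j(\kappa)>\kappa$, some $\kappa''\in[\kappa',\kappa]$ has $\beta_j(\kappa'')=\kappa''$. Then
$$\beta_{j+1}(\kappa'')=1<\beta^*(\kappa''),\qquad\beta_{j+1}(\kappa)>\kappa>\beta^*(\kappa).$$
The intermediate value theorem gives a point of $\mathcal K$ in $[\kappa'',\kappa]$. ∎

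## B Analysis of the outer loop

We prove Theorem 1. The proof adapts the stabilization argument of [ABO] to errors that depend on the steps. The letter $A$ denotes constants independent of $T$.

Since $h(x_k)+h^*(U_k)=\langle U_k,x_k\rangle$ and $h$ is strongly convex,
$$\gamma_k^2\delta_k^2=\langle U_{k+1}-U_k,x_{k+1}-x_k\rangle\ge K_hd_k^2 .\tag{4}$$
The warm start gives
$$\|e_k\|\le\bar q_k(\|e_{k-1}\|+Sd_{k-1}).\tag{5}$$

**Lemma B.1.** *The sequences $\delta_k$, $d_k$ and $\|e_k\|$ are square-summable, and $\gamma_k\downarrow\gamma_\infty>0$.*

*Proof.* For large $k$, (5) implies $\|e_k\|^2\le\frac12\|e_{k-1}\|^2+\frac12S^2d_{k-1}^2$. Hence
$$\sum_{k\le T}\|e_k\|^2\le A+S^2\sum_{k<T}d_k^2 .\tag{6}$$
Smoothness, (1) and (4) give
$$\theta_{k+1}\le\theta_k-\gamma_k\delta_k^2+C\|e_k\|d_k+\tfrac L2d_k^2 .$$
Summing and using (4) and (6), we obtain
$$\sum_{k\le T}\gamma_k\delta_k^2\le A+A\sum_{k\le T}\gamma_k^2\delta_k^2 .$$
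Suppose $\sum\delta_k^2=\infty$. Then $\gamma_k\to0$, so this inequality bounds its own left side. But that side is at least $\gamma_{T+1}\sum_{k\le T}\delta_k^2$, which tends to infinity. Thus $\sum\delta_k^2<\infty$, and the other claims follow from (4), (6) and the definition of $\gamma_k$. ∎

By (5), the lemma and Cauchy–Schwarz,
$$\sum_{k\le T}\|e_k\|\le A+A\Big(\sum_{k\le T}\bar q_k^2\Big)^{1/2}.\tag{7}$$

**Part 1.** For a minimizer $x^*$, the definition of $F$ gives
$$F(x^*,U_{k+1})=F(x^*,U_k)+F(x_k,U_{k+1})-\gamma_k\langle H_k,x_k-x^*\rangle .$$
Convexity and (1) then yield
$$\gamma_k\theta_k\le F(x^*,U_k)-F(x^*,U_{k+1})+\delta_k^2+C\|e_k\|\,\|x_k-x^*\| .\tag{8}$$
Sum over $k$, and apply (7), $\gamma_k\ge\gamma_\infty$ and Jensen's inequality.

**Part 2.** Here $\delta_k=\|H_k\|$, so $\|\nabla\Phi(x_k)\|\le\delta_k+C\|e_k\|$ is square-summable.

**Part 3.** Here $F(x^*,U_k)=\frac12\|x_k-x^*\|^2=:V_k$. By (8),
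$$V_{k+1}+\gamma_\infty\theta_k\le(1+C\|e_k\|)V_k+\delta_k^2+C\|e_k\| .$$
By (7), $\sum\|e_k\|<\infty$. Hence $\sum\theta_k<\infty$, and $V_k$ converges for every minimizer $x^*$. The iterates therefore have a cluster point, which is a minimizer. Taking it as $x^*$ proves convergence. ∎

## C Analysis of the lower bound

Both examples have the form $f(x,y)=\tilde f(x,y-z)$, with inner objective $g_\kappa$. Writing $v=y-z$, direct substitution gives
$$\Phi(x)=\tilde f(x,0),\qquad\tilde\nabla f(x,y)=\nabla_x\tilde f(x,v).\tag{9}$$
All iterates below lie in the interior of $\mathcal X$. Consequently $U_k=x_k$ and $\delta_k=\|H_k\|$.

### C.1 Convergence to the stability limit

For $\alpha,\sigma\in(0,1)$, define $\varphi$ by
$$\varphi(0)=0,\qquad\varphi'(z)=\frac{2(1+\sigma)z}{1+|z|^\alpha}.$$
Its second derivative,
$$\varphi''(z)=2(1+\sigma)\frac{1+(1-\alpha)|z|^\alpha}{(1+|z|^\alpha)^2},$$
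is positive, bounded and $\alpha$-Hölder.

If $H_k=(\varphi'(z_k),n_k)$ and $v_k=\bar y_k-z_k$, then Algorithm 1 obeys $\gamma_1=1$ and
$$\begin{aligned}z_{k+1}&=z_k-\gamma_k\varphi'(z_k),\\ \gamma_{k+1}^{-2}&=\gamma_k^{-2}+\varphi'(z_k)^2+\|n_k\|^2,\\ v_{k+1}&=q_{k+1}(v_k+z_k-z_{k+1}).\end{aligned}\tag{10}$$
Put
$$a_k=|z_k|,\qquad s_k=(1+\sigma)\gamma_k-1,\qquad b_k=s_k^{1/\alpha}.$$
Thus $s_k$ is the relative excess of $\gamma_k$ over $2/\varphi''(0)$, and $s_1=\sigma$.

**Lemma C.1.** *Fix $\alpha$ and multipliers as in Theorem 2. There are $K$ and $k_1>k_0$, depending only on the multipliers, and $A$, depending only on $\alpha$, such that the following holds for all sufficiently small $\sigma$.*

*Suppose (10) holds with $\sigma/2\le a_1^\alpha\le2\sigma$, with $|v_1|\le|q_1|a_1$, and with $\|n_i\|\le b_i$ for all $i<k$. Then:*

1. *$0<s_k\le\sigma$ and $s_k/2\le a_k^\alpha\le2s_k$.*
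2. *$b_k\asymp k^{-1/(2-\alpha)}$, with constants depending only on $\alpha$ and $\sigma$. For $k\ge2$, we have $(1-Ab_{k-1}^{2-\alpha})b_{k-1}\le b_k\le b_{k-1}$.*
3. *$|v_k|\le Ka_k$. If $k\ge k_1$, then also $|v_k|\ge|q_k|a_k$.*

*Proof.* We prove part 1 by induction. Assume it at step $i<k$, and put $p_i=a_i^\alpha/s_i\in[1/2,2]$. Implied constants in this step depend only on $\alpha$.

We have $\gamma_i\in[1/2,1]$ and $a_i\le|\varphi'(z_i)|\le4a_i$. Hence $\varphi'(z_i)^2+\|n_i\|^2=\Theta(s_i^{2/\alpha})$, and (10) gives
$$s_{i+1}=s_i\big(1-\Theta(s_i^{2/\alpha-1})\big),\qquad z_{i+1}=-z_i\Big(1+\frac{2s_i(1-p_i)}{1+p_is_i}\Big).\tag{11}$$
For small $\sigma$, we conclude that $0<s_{i+1}<s_i$, that the sign of $z$ flips, and that $a_i\le1.1\,a_{i+1}$. Moreover,
$$\frac{p_{i+1}}{p_i}=1+2\alpha s_i(1-p_i)+\mathcal O\big(s_i^2+s_i^{2/\alpha-1}\big).$$
Since $2/\alpha-1>1$, the remainder is $o(s_i)$ uniformly as $\sigma\to0$. So $p_i$ increases when $p_i\le3/4$, decreases when $p_i\ge3/2$, and always changes by $\mathcal O(\sigma)$. It therefore stays in $[1/2,2]$.

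For part 2, (11) gives $b_{i+1}=b_i(1-\Theta(b_i^{2-\alpha}))$. Hence $b_i^{-(2-\alpha)}$ increases by $\Theta(1)$ at each step.

For part 3, the sign flip gives $|z_{i-1}-z_i|=a_{i-1}+a_i$. By (10), $|v_i|\le M_ia_i$, where
$$M_1=|q_1|,\qquad M_i=|q_i|(1.1M_{i-1}+2.1).$$
For large $i$ we have $M_i\le0.275M_{i-1}+0.525$. Thus $K=\sup_iM_i$ is finite, and there is $k_1>k_0$ with $M_i\le1$ for all $i\ge k_1-1$. For $k\ge k_1$,
$$|v_k|\ge|q_k|(a_{k-1}+a_k-|v_{k-1}|)\ge|q_k|a_k .\qquad∎$$

The case $n_k=0$ is informative on its own. With exact gradients of $\varphi$, which is strongly convex on bounded sets, the method converges only at the rate $|z_k|\asymp k^{-1/(2-\alpha)}$, along a path of infinite length.

### C.2 Proof of Theorem 2

Choose $\alpha\in(0,1)$ and an odd integer $m\ge3$ such that
$$\frac{2(1+\alpha)(1+1/m)}{2-\alpha}\le1+\varepsilon,\qquad\frac{m+1}{m-1}\le1+\varepsilon .$$

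**The instance.** Let $\chi(\tau)=\tau^2/(1+\tau^2)$ and $\ell_j=(2^{-(1+\alpha)j}/2)^{1/m}$. Define
$$R(u,v)=-\sum_{j\ge1}2^{-(2+\alpha)j}\,\chi(2^jv)\arctan\big(2^j(u-\ell_j)\big),$$
$$\tilde f(z,u,v)=\varphi(z)+\frac{u^{m+1}}{m+1}+R(u,v).$$
For $0\le n\le3$, the derivatives of order $n$ of the $j$-th term are uniformly $\mathcal O(2^{(n-2-\alpha)j})$. Thus $R$ is $C^2$, with bounded first and second derivatives. Between points at distance $\tau$, its Hessian changes by
$$\mathcal O\Big(\sum_j2^{-\alpha j}\min\{1,2^j\tau\}\Big)=\mathcal O(\tau^\alpha).$$
Assumption 1 therefore holds on $[-1,1]^2$. Since $R(u,0)=0$, the objective
$$\Phi(z,u)=\varphi(z)+u^{m+1}/(m+1)$$
is convex, with minimum value $0$.

Put
$$P(u,v)=-\partial_uR(u,v)=\sum_{j\ge1}\frac{2^{-(1+\alpha)j}\chi(2^jv)}{1+4^j(u-\ell_j)^2}.$$
Using $\chi(\tau)\le\min\{1,\tau^2\}$ and splitting the sum at $2^j|v|=1$, we get
$$0\le P(u,v)\le A'|v|^{1+\alpha},\qquad|\partial_uP(u,v)|\le A'|v|^\alpha,\tag{12}$$
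where $A'$ depends only on $\alpha$. Keeping only the $j$-th term gives
$$P(\ell_j,v)\ge\ell_j^m\qquad\text{whenever }|v|\ge2^{-j}.\tag{13}$$
By (9), the run satisfies (10) with $n_k=u_k^m-P(u_k,v_k)$. Its second coordinate obeys
$$u_{k+1}=\Psi_k(u_k),\qquad\Psi_k(u):=u-\gamma_k\big(u^m-P(u,v_k)\big).$$

We take $\sigma$ sufficiently small in terms of $\alpha$, $m$ and $K$. The open set of initial pairs is
$$\sigma/2<|z_1|^\alpha<2\sigma,\qquad0<u_1<b_1^{1/m},\qquad|\bar y_0-z_1|<|z_1| .$$

**The oscillation persists.** We show by induction that $0<u_k\le b_k^{1/m}$ and that the hypotheses of Lemma C.1 hold at every step.

Assume this at step $k$. The lemma gives $|v_k|\le2^{1/\alpha}Kb_k$. For small $\sigma$, (12) then has two consequences:

- $P(u,v_k)\le b_k/2$ for all $u$.
- $\Psi_k$ is nondecreasing on $[0,b_1^{1/m}]$.

The first gives $|n_k|\le b_k$, so the lemma applies at step $k+1$. Using monotonicity and $\gamma_k\ge1/2$,
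$$u_{k+1}\le\Psi_k(b_k^{1/m})\le b_k^{1/m}-b_k/4\le b_{k+1}^{1/m}.$$
The last inequality follows from part 2 of the lemma, because
$$b_k^{1/m}-b_{k+1}^{1/m}\le Ab_k^{2-\alpha}\le b_k/4$$
for small $\sigma$. Finally, $P\ge0$ gives
$$u_{k+1}\ge u_k-u_k^m>0 .\tag{14}$$
This completes the induction. In particular, the iterates stay inside the square.

**The second coordinate is held back.** Below, $c_1,c_2,\dots$ are positive constants independent of $T$. Fix $T\ge k_1$. By Lemma C.1,
$$\omega_T:=\min_{k_1\le k\le T}|v_k|\ge c_1\underline q_T\,T^{-1/(2-\alpha)}\ge c_1\big(\underline q_T/\sqrt T\big)^{2/(2-\alpha)} .$$
Let $j\ge1$ be the least integer with $2^{-j}\le\omega_T$ and $\ell_j\le\min_{k\le k_1}u_k$. The second condition does not depend on $T$, and $\omega_T\le1$. Hence $2^{-j}\ge c_2\omega_T$.

For $k_1\le k\le T$, (13) gives $\Psi_k(\ell_j)\ge\ell_j$. Since $\Psi_k$ is nondecreasing, $u_k\ge\ell_j$ implies $u_{k+1}\ge\ell_j$. So every $x\in\operatorname{conv}\{x_1,\dots,x_T\}$ has second coordinate at least $\ell_j$, and
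$$\Phi(x)\ge\frac{\ell_j^{m+1}}{m+1}\ge c_3\,\omega_T^{(1+\alpha)(1+1/m)}\ge c_4\big(\underline q_T/\sqrt T\big)^{1+\varepsilon}.$$

By (14), the quantity $u_k^{-(m-1)}$ increases by at most a constant at each step. Thus $u_k\ge c_5k^{-1/(m-1)}$, which also gives
$$\Phi(x)\ge c_6T^{-(m+1)/(m-1)}\ge c_6T^{-1-\varepsilon}.$$
Decreasing the constant covers the finitely many $T<k_1$. ∎

## D Failure of last iterate convergence

We prove Theorem 3. Choose $k_0$ so that the bounds on $q_k$ hold for $k\ge k_0$. Choose $\alpha\in(0,1)$ with $\nu+1/(2-\alpha)\le1$, and take $k_1$ from Lemma C.1. We first prescribe a trajectory and then construct $f$.

**The trajectory.** Let
$$\xi_k=(1+1/k)(\cos\log k,\ \sin\log k).$$
These points accumulate on the whole unit circle. They satisfy
$$\|\xi_{k+1}-\xi_k\|\le\frac3k,\qquad\|\xi_j-\xi_k\|\ge\frac1{3k}\quad(j>k).\tag{15}$$
For the second bound, when $j\le2k$ the angle between the points lies in $[1/(k+1),\log2]$, and their distance is at least its sine. When $j>2k$, their norms differ by at least $1/(2k)$.

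For a small $\eta>0$, set $u_k=\eta\,\xi_{\max\{k,k_1\}}$. Define $z_k,\gamma_k,v_k$ by (10), with
$$z_1=(2\sigma)^{1/\alpha},\qquad v_1=0,\qquad n_k=(u_k-u_{k+1})/\gamma_k .$$
Take $\sigma$ small enough for Lemma C.1, and small enough that $a_k^\alpha/s_k>1$ for $k\le k_1$. This is possible because the ratio starts at $2$ and changes by $\mathcal O(\sigma)$ per step. By (11), the numbers $a_1,\dots,a_{k_1}$ are then strictly decreasing. They do not depend on $\eta$.

Part 2 of the lemma gives $b_k\ge c_1/k$, with $c_1$ independent of $\eta$. For small $\eta$, induction therefore gives
$$\|n_k\|\le6\eta/k\le b_k\qquad\text{for all }k.$$
Part 3 gives $|v_k|\ge c_2/k$ for $k\ge k_1$, with $c_2$ also independent of $\eta$.

**The instance.** Put $\zeta_k=(z_k,u_k,v_k)$. For $k\ge k_1$, let $\mathcal B_k$ be the ball with center $\zeta_k$ and radius $\varrho_k=\eta/(7k)$. For small $\eta$, these balls have three properties:

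- They are pairwise disjoint, by (15).
- They miss the hyperplane $\{v=0\}$, since $|v_k|\ge c_2/k$.
- They contain no $\zeta_j$ with $j<k_1$. For $k>k_1$ this follows from (15), and for $k=k_1$ from $a_j>a_{k_1}$.

Let $\psi$ be a smooth function supported in the open unit ball and equal to $1$ near the origin. For $\zeta=(z,u,v)$, define
$$\tilde f(\zeta)=\varphi(z)+\sum_{k\ge k_1}\langle n_k,u-u_k\rangle\,\psi\Big(\frac{\zeta-\zeta_k}{\varrho_k}\Big).$$
The $k$-th term and its gradient are $\mathcal O(1/k)$. Its Hessian is $\mathcal O(\|n_k\|/\varrho_k)=\mathcal O(1)$. The supports are disjoint, so the series converges in $C^1$ and its partial sums have uniformly Lipschitz gradients. Hence Assumption 1 holds.

By (9), $\Phi(z,u)=\varphi(z)$ is convex, and the surrogate hypergradient at $\zeta_k$ is $(\varphi'(z_k),n_k)$. By induction, Algorithm 1 started at $x_1=(z_1,u_1)$ and $\bar y_0=z_1$ follows the prescribed trajectory. Its accumulation set is the circle $\{z=0,\ \|u\|=\eta\}$. ∎

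## E Analysis of the safeguarded step-size

We prove Theorem 4. Put $\bar q=\min\{1/4,1/(8CS)\}$ and $M_k=\|e_k\|/r_{k-1}$. By (5) and the definition of $r_k$, for large $k$,
$$M_{k+1}\le\bar q\max\{2M_k,S\}\le\max\{M_k/2,\ \bar qS\}.$$
Thus eventually $M_k\le\bar qS$, and (1) gives
$$\|H_k-\nabla\Phi(x_k)\|\le r_{k-1}/8 .\tag{16}$$
Since $d_k\le r_k$ and $r_{k-1}\le2r_k$, it follows that $\|H_{k+1}-H_k\|\le(L+1)r_k$. So the step is halved only finitely often, and it eventually equals some $\gamma\in(0,1]$.

From then on, the test and (16) give
$$\gamma\|\nabla\Phi(x_{k+1})-H_k\|\le r_k/4 .$$
Convexity and the optimality condition of the projection imply, for every $p\in\mathcal X$,
$$\gamma\big(\Phi(x_{k+1})-\Phi(p)\big)\le\langle x_k-x_{k+1},x_{k+1}-p\rangle+\tfrac14r_k\|x_{k+1}-p\| .\tag{17}$$
Take $p=x_k$, and use $r_k^2\le2d_k^2+r_{k-1}^2/2$:
$$\gamma(\theta_{k+1}-\theta_k)\le-d_k^2+\tfrac14r_kd_k\le-\tfrac12d_k^2+\tfrac1{32}r_k^2\le-\tfrac7{32}r_k^2+\tfrac18r_{k-1}^2 .$$
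Therefore $E_k=\gamma\theta_k+r_{k-1}^2/8$ is positive and satisfies
$$E_{k+1}\le E_k-\tfrac3{32}r_k^2 .$$

Taking $p=x^*$ in (17) gives $\gamma\theta_{k+1}\le2r_k\operatorname{diam}\mathcal X$. The sequence $r_k$ is bounded, so $E_{k+1}\le Ar_k$ for a constant $A$. Hence $E_{k+1}+c_1E_{k+1}^2\le E_k$ for some $c_1>0$, and
$$\frac1{E_{k+1}}-\frac1{E_k}\ge\frac{c_1}{1+c_1E_{k+1}} .$$
The right side is bounded away from zero, because $E_k$ is eventually decreasing. Thus $E_T=\mathcal O(1/T)$, and so $\theta_T=\mathcal O(1/T)$. ∎
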